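# The value of a prior in post-selection inference: a universal efficiency bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prior, whether known or estimated, can shorten a selection-adjusted confidence set without harming its frequentist coverage. Reported savings over the equal-tailed interval are near 10%, and it is natural to ask whether some other prior or selection rule would give far more. We show that none does. For a Gaussian mean, under every selection rule and at every parameter value, no valid 95% procedure saves more than 25.4% of the expected length of the equal-tailed interval. The bound follows from a sharp inequality for power functions in exponential families. As the error level $\alpha$ tends to zero, the largest possible saving is asymptotic to $\log 2/\log(1/\alpha)$, twice its value without selection, and no other prior-free benchmark lowers this figure. For two-sided thresholding we find the exact limit of the largest saving as the threshold grows; it is 18.2% at the 95% level. With Laplace errors, by contrast, the saving can be arbitrarily close to 100%.

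## 1 Introduction

This paper bounds the amount by which prior information can shorten a confidence set that must remain valid after selection. We work with independent observations $y_i\sim N(\theta_i,1)$, where a set for $\theta_i$ is reported only if unit $i$ is selected. Our main inequality holds in any one-parameter exponential family of continuous distributions.

Pratt (1961, 1963) showed how to minimize the prior expected length of a confidence set subject to frequentist coverage. Yu and Hoff (2018) developed this into the "frequentist, assisted by Bayes" (FAB) method; see also Cortinovis and Caron (2024). Woody, Madrid Padilla and Scott (2022) gave a selection-adjusted version, saFAB, with a nonparametric estimate of the prior. They compare it with the equal-tailed conditional interval, the standard tool of selective inference (Lee et al., 2016; see Weinstein et al., 2013, and Fithian et al., 2014, for alternatives). Their examples vary the prior, the selection rule and the selection mechanism, yet the saving always lies between about 6% and 12%.

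Some limits on such gains are known. Pratt (1961) found the largest saving for a Gaussian mean without selection. Armstrong and Kolesár (2018, 2021) bounded the gain over fixed-length intervals in Gaussian shift models with convex parameter sets. These results use the explicit Gaussian power function, which selection can distort severely. For selection regions bounded on one side, Kivaranovic and Leeb (2021) showed that the equal-tailed interval has infinite expected length. Hoff and Tokdar (2025) showed that on a half-line every conditionally valid procedure does. Sharp comparisons of capped lengths have been obtained in one proportional-dimension limit (arXiv:2612.41785). We know of no bound that holds across selection rules.

We therefore ask: (i) is the gain from a prior bounded over all selection rules; (ii) how much of it could be had from a better prior-free interval; and (iii) how large can it be under the thresholds used for sparse signals? Theorem 2 answers the first question at every confidence level. Theorems 3 and 4 answer the other two, for high confidence levels and for high thresholds respectively.

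## 2 Efficiency of selection-adjusted inference

### 2.1 Expected length and Pratt's bound

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $z_a=\bar\Phi^{-1}(a)$. Fix $\alpha\in(0,1)$ and put $h=\log(1/\alpha)$.

A *selection rule* is a measurable function $s:\mathbb R\to[0,1]$ that is not almost everywhere zero. An observation $y\sim N(\theta,1)$ is selected with probability $s(y)$, so a selection region $S$ corresponds to $s=\mathbf 1_S$. Given selection, $y$ has law $P_\theta$ with density
$$
s(y)\phi(y-\theta)/Z(\theta),\qquad Z(\theta)=\int s(y)\phi(y-\theta)\,dy,
$$
and continuous distribution function $F(y;\theta)$.

A jointly measurable confidence procedure $C$ is *valid* if $P_\theta(\theta\in C)\ge1-\alpha$ for all $\theta$. We allow $C$ to use an independent auxiliary variable whose law does not involve $\theta$. Taking this variable to be the other observations, with their means held fixed, includes every empirical Bayes procedure with selective frequentist coverage.

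A spending function $w:\mathbb R\to[0,1]$ defines the valid procedure
$$
\{\tau:\alpha w(\tau)\le F(y;\tau)\le \alpha w(\tau)+1-\alpha\}.
$$
The choice $w\equiv1/2$ gives the equal-tailed interval $C_E$. This is the benchmark labelled UMAU by Woody et al. (2022).

By the identity of Ghosh (1961) and Pratt (1961), the expected Lebesgue measure of $C$ is
$$
R(\theta;C)=E_\theta|C|=\int P_\theta(\tau\in C)\,d\tau .
$$
Let $\beta_a(\tau;\theta)$ be the smallest probability under $P_\theta$ that a level-$a$ test of $P_\tau$ accepts. By the Neyman–Pearson lemma, the best test accepts when $F(y;\tau)\ge a$ if $\tau>\theta$, and when $F(y;\tau)\le1-a$ if $\tau<\theta$. Hence, for $\tau\ne\theta$ and every valid $C$,
$$
P_\theta(\tau\in C)\ge\beta_\alpha(\tau;\theta),\qquad P_\theta(\tau\in C_E)\le\beta_{\alpha/2}(\tau;\theta).\tag{1}
$$
The first inequality gives Pratt's bound
$$
R(\theta;C)\ge R^*(\theta):=\int\beta_\alpha(\tau;\theta)\,d\tau .
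$$
It is attained by $w(\tau)=\mathbf 1(\tau>\theta)$, the saFAB procedure for a point prior at $\theta$.

### 2.2 Role of the prior and the selection mechanism

The Bayes loss under a prior $\pi$ is $L(\pi,C)=\int R(\theta;C)\,\pi_s(d\theta)$, where $\pi_s$ is the law of a selected mean. Under joint selection $\pi_s\propto Z\pi$, and under conditional selection $\pi_s=\pi$ (Yekutieli, 2012; Woody et al., 2022).

Let $G(s)$ be the smallest $G\ge1$ such that $R(\theta;C_E)\le G\,R^*(\theta)$ for all $\theta$. Integration gives
$$
L(\pi,C_E)\le G(s)\,L(\pi,C)\quad\text{for all priors $\pi$ and all valid $C$.}
$$
Point priors show that no smaller constant $G\geq 1$ works. Under either mechanism, then, $1-1/G(s)$ is the largest saving that any prior can deliver.

Part of this saving might reflect a poor benchmark. We therefore also define $V(s)$, the infimum of those $V\ge1$ for which some single valid $C$ satisfies $R(\theta;C)\le V R^*(\theta)$ for all $\theta$. This is the unavoidable cost of not knowing the prior, and $V(s)\le G(s)$.

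### 2.3 Toy example

Without selection, $\beta_a(\theta+\delta;\theta)=\Phi(z_a-|\delta|)$. Integrating recovers Pratt's constant,
$$
G(1)=\kappa_2:=\frac{z_{\alpha/2}}{(1-\alpha)z_\alpha+\phi(z_\alpha)}=1+\frac{\log2+o(1)}{2h}\qquad(\alpha\to0).\tag{2}
$$
Even here, $\beta_{\alpha/2}(\tau;\theta)/\beta_\alpha(\tau;\theta)$ is unbounded in $\tau$. A general bound therefore cannot come from comparing the two sides of (1) at the same false value.

## 3 A bound for all priors and selection rules

### 3.1 The cost of halving the level

Our approach is to move the false value further from the truth when the level is halved. In an exponential family, multiplying the distance by $\lambda$ raises the likelihood ratio to the power $\lambda$, up to normalization, and Jensen's inequality controls the effect. For $\lambda>1$ define
$$
r=\frac{2-\alpha}{1-\alpha},\qquad c(\alpha,\lambda)=1+\frac\alpha2(\lambda-1)\Big(\frac r\lambda\Big)^{\lambda/(\lambda-1)}.
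$$

**Theorem 1.** *For every selection rule, every $\theta$, every $\delta\ne0$ and every $\lambda>1$,*
$$
\beta_{\alpha/2}(\theta+\lambda\delta;\theta)\le c(\alpha,\lambda)\,\beta_\alpha(\theta+\delta;\theta).
$$
*If $\lambda<r$, the constant cannot be reduced, even for selection regions made of two intervals.*

*Proof.* See Appendix A.

### 3.2 Main efficiency result

Put $K(\alpha)=\inf_{\lambda>1}\lambda\,c(\alpha,\lambda)$.

**Theorem 2.** *For every selection rule, every valid procedure $C$, every $\theta$, and every bounded or unbounded interval $J$ containing $\theta$,*
$$
E_\theta|C_E\cap J|\le K(\alpha)\,E_\theta|C\cap J| .
$$
*In particular $G(s)\le K(\alpha)$, and $L(\pi,C_E)\le K(\alpha)L(\pi,C)$ for every prior under either selection mechanism.*

*Proof.* See Appendix A.

The choices $\lambda=1.28$, $1.23$ and $1.16$ give
$$
K(0.10)\le1.457,\qquad K(0.05)\le1.340,\qquad K(0.01)\le1.210 .
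$$
Thus an analyst who is told the true $\theta$, but must keep 95% coverage at all other values, saves at most 25.4%. Borrowing strength from other units cannot do better.

The theorem also shows that $C_E$ has infinite expected length only when every valid procedure does. In that case a bounded $J$ keeps the comparison informative. Moreover, saFAB sets can be disconnected, whereas $C_E$ is an interval, so requiring an interval costs at most the factor $K(\alpha)$.

The two inequalities use only the continuity of $F$ and the fact that $dP_{\theta+\delta}/dP_\theta\propto e^{\delta y}$. They therefore hold for the natural parameter of any one-parameter exponential family of continuous distributions.

### 3.3 Sharpness

**Theorem 3.** *As $\alpha\to0$, each of $\sup_sV(s)$, $\sup_sG(s)$ and $K(\alpha)$ equals*
$$
1+\frac{\log2+o(1)}{\log(1/\alpha)} .
$$

*Proof.* See Appendix B.

Comparison with (2) shows that, to first order, selection can double the value of a prior and can do no more. The statement about $V$ says that no other prior-free procedure has a better first-order guarantee across selection rules than $C_E$. Its proof uses a randomized rule. For $G$, ordinary thresholds suffice, as we show next.

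## 4 Results for particular settings

### 4.1 Case of a two-sided threshold

Let $s_t=\mathbf 1(|y|>t)$. Together with $\kappa_2$ from (2), define
$$
\kappa_0=\frac{\int_0^1\{(1-\alpha/2)^{1/v}-(\alpha/2)^{1/v}\}\,dv}{\int_0^1(1-\alpha)^{1/v}\,dv},\qquad
\kappa_1=\frac{\log\{(2-\alpha)/\alpha\}}{\log(1/\alpha)} .
$$

**Theorem 4.** *Fix $\alpha\in(0,1)$ and let $t\to\infty$. Then*
$$
G(s_t)\to\max(\kappa_0,\kappa_1,\kappa_2).
$$
*The ratio $R(\theta;C_E)/R^*(\theta)$ tends to $\kappa_0$, $\kappa_1$ and $\kappa_2$ at $\theta=0$, $t$ and $2t$ respectively. Under joint selection, the priors $\pi=(1-p)\delta_0+p\delta_t$ with $e^{-t^2/2}\le p\le1$ satisfy $L(\pi,C_E)/\inf_CL(\pi,C)\to\kappa_1$, where the infimum is over valid $C$.*

*Proof.* See Appendix C.

The constant $\kappa_1$ comes from the exponential overshoot at a truncation point. Its numerator appears in Kivaranovic and Leeb (2021), and both logarithms appear as coefficients of capped lengths in arXiv:2612.41785. The new part of Theorem 4 is the limit of the supremum over all priors.

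| Confidence level | Null mean, $\kappa_0$ | No selection, $\kappa_2$ | Mean at threshold, $\kappa_1$ | Bound for all rules, $K$ |
|---|---|---|---|---|
| 90% | 12.4% | 19.2% | 21.8% | 31.4% |
| 95% | 7.5% | 15.0% | 18.2% | 25.4% |
| 99% | 2.2% | 9.6% | 13.0% | 17.4% |

*Table 1. The saving $1-1/\kappa$ implied by each constant. The columns for $\kappa_0$ and $\kappa_1$ are limits as $t\to\infty$.*

At the levels in Table 1 the maximum is $\kappa_1$. At high thresholds a prior is therefore most valuable when it locates signals near the threshold. Knowing that the selected means are null is worth considerably less.

### 4.2 Case of selection that depends on all the data

The bound extends to selection by the Benjamini–Hochberg procedure, the lasso or any other rule, provided coverage is exact.

Let $Y\sim N(\mu,\Sigma)$ in $\mathbb R^n$, with $\Sigma$ known and positive definite. Condition on $Y\in A$, where $A$ has positive Lebesgue measure. The target is $\theta=\eta^\top\mu$, scaled so that $\eta^\top\Sigma\eta=1$. Put $y=\eta^\top Y$ and $W=Y-\Sigma\eta y$. As in Lee et al. (2016), let $C_E$ be the equal-tailed interval for the region $S(W)=\{y:W+\Sigma\eta y\in A\}$.

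**Corollary 1.** *Suppose that $\Pr_\mu\{\eta^\top\mu\in C(Y)\mid Y\in A\}=1-\alpha$ for all $\mu\in\mathbb R^n$. Then for every $\mu$ and every interval $J$ containing $\eta^\top\mu$,*
$$
E_\mu\big(|C_E\cap J|\;\big|\;Y\in A\big)\le K(\alpha)\,E_\mu\big(|C\cap J|\;\big|\;Y\in A\big).
$$

*Proof.* See Appendix D.

### 4.3 Case of non-Gaussian errors

A monotone likelihood ratio is enough for (1), but it is not enough for Theorem 2.

**Proposition 1.** *Let $y$ have the Laplace density $e^{-|y-\theta|}/2$ before selection. For every $\alpha\in(0,1)$ and $B<\infty$, there are a selection region made of five intervals and a valid procedure $C$ with $R(0;C_E)>B\,R(0;C)$.*

*Proof.* See Appendix D.

## 5 Discussion

With Gaussian errors, most of the expected length of the equal-tailed selective interval is forced by the coverage requirement. This explains why better estimates of the prior cannot turn the modest savings of saFAB into large ones.

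Three questions remain open. First, we have not determined $\sup_sG(s)$ at a fixed level. Theorem 1 is sharp at a single false value, but one rule need not be extremal at all false values together. At the 95% level we know only that the largest saving lies between 18.2% and 25.4%. Second, Corollary 1 requires exact coverage and says nothing about conservative procedures when selection depends on all the data. Third, it would be useful to characterize the error distributions for which the value of a prior is bounded over all selection rules.

## Appendix A: Proof of main result

**Proof of Theorem 1.** By reflection we may take $\delta>0$. Let $q$ be an $\alpha$-quantile of $P_{\theta+\delta}$ and $q'$ an $\alpha/2$-quantile of $P_{\theta+\lambda\delta}$. Then
$$
u:=P_\theta(y>q)=\beta_\alpha(\theta+\delta;\theta)>0,\qquad v:=P_\theta(y>q')=\beta_{\alpha/2}(\theta+\lambda\delta;\theta).
$$
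If $q'\ge q$ then $v\le u$, so assume $q'<q$. Put
$$
X=e^{\delta(y-q')},\qquad x=E_\theta(X\mid y>q),\qquad B=E_\theta(X;\,y\le q').
$$
The densities of $P_{\theta+\delta}$ and $P_{\theta+\lambda\delta}$ with respect to $P_\theta$ are proportional to $X$ and $X^\lambda$. Since $X\ge1$ on $(q',q]$, the definition of $q$ gives
$$
B+(v-u)\le E_\theta(X;\,y\le q)=\frac{\alpha}{1-\alpha}\,ux .\tag{3}
$$
Next use Jensen's inequality on $\{y>q\}$, the definition of $q'$, and $X^\lambda\le X$ on $\{y\le q'\}$:
$$
ux^\lambda+(v-u)\le E_\theta(X^\lambda;\,y>q')=\frac{2-\alpha}{\alpha}E_\theta(X^\lambda;\,y\le q')\le\frac{2-\alpha}{\alpha}B .\tag{4}
$$
Eliminating $B$ between (3) and (4) yields
$$
v-u\le\frac\alpha2\,u\,(rx-x^\lambda).
$$
The maximum of $rx-x^\lambda$ over $x>0$ is $(\lambda-1)(r/\lambda)^{\lambda/(\lambda-1)}$, attained at $x_*=(r/\lambda)^{1/(\lambda-1)}$. This proves the inequality.

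For sharpness let $\lambda<r$, so that $x_*>1$, and take $\theta=0$ and $\delta=1$. Define $u$ by $1-u=\alpha ux_*/(1-\alpha)$. Consider first the exponential family in which $P_0$ has masses $1-u$ at $0$ and $u$ at $\log x_*$.

The best level-$\alpha$ test of $P_1$ rejects exactly the lower point, so $\beta_\alpha(1;0)=u$. The best level-$\alpha/2$ test of $P_\lambda$ randomizes at the lower point and rejects $P_0$-mass $(\alpha/2)(1-u+ux_*^\lambda)$. This mass is less than $1-u$, since the difference is
$$
(1-\alpha/2)(1-u)-(\alpha/2)ux_*^\lambda=(\alpha/2)\,u\,(rx_*-x_*^\lambda)>0 .
$$
Thus $\beta_{\alpha/2}(\lambda;0)=c(\alpha,\lambda)u$.

Now let $S$ consist of two shrinking intervals about $0$ and $\log x_*$, with lengths chosen to give these $P_0$-masses. Position within an interval supplies the randomization. The likelihood ratios converge uniformly to those of the two-point family, and $\beta_a$ is continuous in $a$ for that family. Both values of $\beta$ therefore converge. ∎

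**Proof of Theorem 2.** For $0\le M\le\infty$, (1) and Theorem 1 give
$$
\int_0^MP_\theta(\theta+\delta\in C_E)\,d\delta\le\lambda\int_0^{M/\lambda}\beta_{\alpha/2}(\theta+\lambda\delta;\theta)\,d\delta\le\lambda c(\alpha,\lambda)\int_0^M\beta_\alpha(\theta+\delta;\theta)\,d\delta .
$$
The same holds to the left of $\theta$. Adding the two sides and optimizing over $\lambda$,
$$
E_\theta|C_E\cap J|\le K(\alpha)\int_J\beta_\alpha(\tau;\theta)\,d\tau.\tag{5}
$$
By (1), the last integral is at most $E_\theta|C\cap J|$. ∎

## Appendix B: Proof of Theorem 3

**Upper bound.** Take $\lambda=1+\log r/(h-\log h)$. Then $(r/\lambda)^{\lambda/(\lambda-1)}\le r\cdot r^{1/(\lambda-1)}=r/(\alpha h)$, so $c(\alpha,\lambda)=1+O(h^{-2})$. Hence
$$
K(\alpha)\le1+\frac{\log2}{h}+O\Big(\frac{\log h}{h^2}\Big).
$$
Since $V\le G\le K$, it remains to find a rule with $V(s)\ge1+\{\log2-o(1)\}/h$.

**The rule.** For small $\alpha$, define $D>2$ and $\rho$ by
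$$
\rho=e^{-(D-2)^2/2},\qquad\alpha=\rho\,\bar\Phi(D).
$$
Then $D\to\infty$ and $h\sim D^2$. Let $U$ be the set of points within distance one of an odd multiple of $D$. Put $s=1$ on $U$ and $s=\rho$ elsewhere. This rule has period $2D$ and is symmetric about $0$ and about $D$.

The $N(0,1)$ probability of $U$ and the total variation distance between $P_0$ and $N(0,1)$ are both at most
$$
2\bar\Phi(D-1)/\rho\le\varepsilon:=e^{3/2-D}.
$$
Put $a(\tau)=\alpha Z(\tau)/\rho=Z(\tau)\bar\Phi(D)$. Because $s\ge\rho$, a level-$\alpha$ test of $P_\tau$ has size at most $a(\tau)$ under $N(\tau,1)$. Conversely, rejecting on $\{y<\tau-z_{a(\tau)}\}\setminus U$ has level $\alpha$ under $P_\tau$. Therefore
$$
\beta_\alpha(\tau;0)\le\Phi(z_{a(\tau)}-\tau)+2\varepsilon\qquad(\tau>0).\tag{6}
$$

**The oracle length.** Let $\tau=D+v$ with $1\le v\le2D$. Integrating over $[D,D+1]$ shows that $Z(\tau)\ge\phi(v)$. For large $D$ it follows that
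$$
z_{a(\tau)}^2\le2\log\{1/a(\tau)\}\le D^2+v^2+O(\log D)\le\tau^2-Dv ,
$$
so $\tau-z_{a(\tau)}\ge Dv/(2\tau)\ge v/6$. By (6), $\int_0^{3D}\beta_\alpha(\tau;0)\,d\tau\le D+O(1)$.

For $\tau>3D$, rejecting when $y<\tau-2D$ has size at most $\bar\Phi(2D)/\rho$, which is below $\alpha$ for large $D$. Hence $\beta_\alpha(\tau;0)\le\bar\Phi(\tau-2D)/\rho$, whose integral over $\tau>3D$ is $o(1)$. By symmetry and periodicity, for every integer $k$,
$$
R^*(2kD)=R^*(0)\le2D+O(1).\tag{7}
$$

**The excess length.** For a valid $C$ put
$$
e_k(\tau)=P_{2kD}(\tau\in C)-\beta_\alpha(\tau;2kD)\ge0 .
$$
Fix $M$. We claim that, uniformly in $C$ and in $|v|\le M$,
$$
e_0(D+v)+e_1(D+v)\ge\{\phi(v)\log4-o(1)\}/D .\tag{8}
$$

Let $\tau=D+v$ and $a=a(\tau)$. Consider testing $N(\tau,1)$ at level $a$ against the equal mixture of $N(0,1)$ and $N(2D,1)$. The likelihood ratio is strictly convex and diverges at both ends. The best test therefore accepts on $[\tau-z_{wa},\,\tau+z_{(1-w)a}]$ for some $w\in(0,1)$.

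Compare this test with the one induced by $C$, and apply the total variation bound, (6), and their reflections about $D$. The left side of (8) is then at least
$$
\big[\Phi(z_{wa}-D-v)-\Phi(z_a-D-v)\big]+\big[\Phi(z_{(1-w)a}-D+v)-\Phi(z_a-D+v)\big]-6\varepsilon-2\bar\Phi(D-M).
$$
Both brackets are nonnegative, and the last two terms are $o(1/D)$. We have $\phi(M+1)\le Z(\tau)\le1$. Mills' ratio gives
$$
z_{b\bar\Phi(D)}=D-(\log b)/D+o(1/D),
$$
uniformly for $b$ in compact subsets of $(0,\infty)$.

If $1/4\le w\le3/4$, the brackets sum to $\phi(v)\log[1/\{w(1-w)\}]/D+o(1/D)$, and $w(1-w)\le1/4$. If $w<1/4$, the first bracket exceeds its value at $w=1/4$, which is $\phi(v)(\log4)/D+o(1/D)$. The case $w>3/4$ is symmetric. This proves (8).

By periodicity, (8) also holds for $e_k+e_{k+1}$ at $(2k+1)D+v$. These windows are disjoint when $D>M$. Integrate over $v$, sum over $k=0,\dots,n-1$, divide by $n+1$, and let $n\to\infty$. This gives
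$$
\sup_k\{R(2kD;C)-R^*(2kD)\}\ge\big[\{2\Phi(M)-1\}\log4-o(1)\big]/D .
$$
By (7), $\liminf_{\alpha\to0} h\{V(s)-1\}\ge\{2\Phi(M)-1\}\log2$. Finally let $M\to\infty$. ∎

## Appendix C: Proof of Theorem 4

For $|y|>t$, the function $F(y;\tau)$ decreases continuously and strictly in $\tau$ from $1$ to $0$. Let $T_a(y)$ solve $F(y;\tau)=a$, and put $\ell_a=-\log(1-a)$. Then $T_a(-y)=-T_{1-a}(y)$ and
$$
R(\theta;C_E)=E_\theta(T_{\alpha/2}-T_{1-\alpha/2}),\qquad R^*(\theta)=E_\theta\{(T_\alpha-\theta)_++(\theta-T_{1-\alpha})_+\}.\tag{9}
$$

**Lemma 1.** *Fix $a\in(0,1)$ and write $y=t+x$. Uniformly in $x>0$ and all large $t$,*
$$
T_a(y)=\max(0,\,y-\ell_a/x)+O(1).
$$
*Also $T_a(y)-y\to z_a$ as $x\to\infty$, uniformly in $t$.*

*Proof.* Let $H=\phi/\bar\Phi$ be the normal hazard. We use the standard facts that $H$ is increasing, that $v<H(v)\le v_++1$, and that $(\log H)'(v)=H(v)-v$ is decreasing and asymptotic to $1/v$ at $+\infty$. We have
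$$
-\log\{1-F(y;\tau)\}=I(y-\tau)+\log\{1+\omega(\tau)\},
$$
where $I(m)=\int_{m-x}^mH(v)\,dv$ and $\omega(\tau)=\bar\Phi(t+\tau)/\bar\Phi(t-\tau)$. For $\tau\ge0$, $\omega(\tau)\le e^{-2t\tau}$.

Let $m_0$ solve $I(m_0)=\ell_a$. It decreases in $x$, and $m_0\ge-z_a$ because $I(m)\le-\log\bar\Phi(m)$. For $x\le1$ we have $x(m_0-1)\le\ell_a\le x\{(m_0)_++1\}$. Together these give $m_0=\ell_a/x+O(1)$ for all $x>0$.

Put $\tau_0=\max(0,y-m_0)$. Since $\omega>0$, we have $T_a>y-m_0$. Since $1-F(y;-1)\le e^{-2t}$, we have $T_a>-1$ for large $t$. Thus $T_a\ge\tau_0-1$.

For the upper bound, $y-\tau_0=\min(y,m_0)\le t+1$ for large $t$. Also $H(v-1)\le e^{-1/(2t)}H(v)$ for $v\le t+1$ and large $t$. Hence
$$
I(y-\tau_0-1)+\log\{1+\omega(\tau_0+1)\}\le e^{-1/(2t)}\ell_a+e^{-2t}<\ell_a ,
$$
and $T_a<\tau_0+1$.

For the last assertion, $[-t,t]$ has probability at most $\Phi(b-x)$ under $N(y-b,1)$. So $F(y;y-b)\to\Phi(b)$ for each fixed $b$, uniformly in $t$. ∎

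By symmetry it suffices to study sequences $\theta=\theta_t\ge0$. Put $d=t-\theta$. Lemma 1 gives $|T_a(y)|\le|y|+O(1)$ and, for $x=y-t>0$,
$$
T_a(y)-\theta=d-\min(\ell_a/x,\,t)+O(1+x).\tag{10}
$$
Since $P_\theta(y<-t)\le e^{-2t\theta}$, negative $y$ contribute $o(1)$ to (9) whenever $\theta/t$ is bounded away from zero. Every sequence has a subsequence of one of the following three kinds.

**Case 1: $t/d\to\Lambda\in[1,\infty)$.** Given $y>t$, the product $xd$ converges in law to a standard exponential variable $\xi$, and $x$ has bounded mean. By (10),
$$
(T_a-\theta)/d\ \to\ 1-\min(\ell_a/\xi,\Lambda)
$$
in law, with uniform integrability. If $\Lambda>1$, negative $y$ are negligible. If $\Lambda=1$, then $\theta=o(t)$, and by reflection the expressions in (9), divided by $d$, have the same conditional limits given $y<-t$. Since $\Pr(\ell_a/\xi\le v)=(1-a)^{1/v}$, we obtain
$$
\frac{R(\theta;C_E)}{R^*(\theta)}\to\frac{\int_0^\Lambda\{(1-\alpha/2)^{1/v}-(\alpha/2)^{1/v}\}\,dv}{\int_0^1(1-\alpha)^{1/v}\,dv+\int_1^\Lambda(1-\alpha^{1/v})\,dv}.
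$$
At $\Lambda=1$, which includes $\theta=0$, this equals $\kappa_0$.

For $v>1$, the ratio of the two integrands is $\kappa_1$ times the average of $e^{-u/v}$ over $u\in[\ell_{\alpha/2},\ell_{1-\alpha/2}]$, divided by its average over $u\in[0,h]$. Each endpoint of the first interval exceeds the corresponding endpoint of the second, so the ratio is at most $\kappa_1$. The limit is therefore at most $\max(\kappa_0,\kappa_1)$.

For the other two cases, put $N=E_\theta\{\min(1/x,t);\,0<x\le1\}$, and let $g$ be the supremum of the density of $P_\theta$ on $(t,t+1)$. For large $t$,
$$
E_\theta\{\min(\ell_a/x,t);\,0<x\le1\}-\ell_aN=\ell_a\int_t^{t/\ell_a}P_\theta(0<x<1/v)\,dv=O(g).\tag{11}
$$

**Case 2: $d$ is bounded below and $d=o(t)$.** Put $b=1+|d|$. Then $g=O(b)$ and $E_\theta(x_+)=O(1)$, so (9)–(11) give
$$
R(\theta;C_E)=\kappa_1hN+O(b),\qquad R^*(\theta)=hN+O(b).
$$
On $0<x<1/b$ the density is at least a constant multiple of $b$. Hence $N/b$ is at least a constant multiple of $\log(t/b)$, which diverges. The ratio tends to $\kappa_1$. This case includes $\theta=t$.

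**Case 3: $d\to-\infty$.** The density of $y-\theta$ is at most $2\phi$ and converges to $\phi$. On $x>1$, Lemma 1 shows that $T_a-y$ is bounded and tends to $z_a$ in probability. This event therefore contributes the unselected values to (9), up to $o(1)$. On $0<x\le1$ we apply (10) and (11), noting that $(1+|d|)g\to0$. With $R_0=2\{(1-\alpha)z_\alpha+\phi(z_\alpha)\}$ we get
$$
R(\theta;C_E)=\kappa_2R_0+\kappa_1hN+o(1),\qquad R^*(\theta)=R_0+hN+o(1).
$$
The upper limit of the ratio is at most $\max(\kappa_1,\kappa_2)$. At $\theta=2t$ we have $N\le tg\to0$, so the limit is $\kappa_2$.

The three cases prove the first two assertions. For the last, $\pi_s(\{0\})\le4\bar\Phi(t)/p=O(1/t)$. By Lemma 1, both $C_E$ and Pratt's procedure for the point $t$ have expected length $O(t)$ at $\theta=0$. Hence
$$
L(\pi,C_E)=\pi_s(\{t\})R(t;C_E)+O(1),\qquad\inf_CL(\pi,C)=\pi_s(\{t\})R^*(t)+O(1).
$$
Case 2 shows that $R^*(t)\to\infty$, so the ratio tends to $\kappa_1$. ∎

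## Appendix D: Additional results

**Proof of Corollary 1.** The first step is the usual completeness argument, as in Fithian et al. (2014) and Hoff and Tokdar (2025). Before selection, $W$ is independent of $y$. It is a nondegenerate Gaussian vector on $\{w:\eta^\top w=0\}$, and its mean ranges over that whole subspace when $\eta^\top\mu=\tau$ is fixed.

For fixed $\tau$, exact coverage says that the bounded function
$$
W\mapsto\int_{S(W)}\big[\mathbf 1\{\tau\in C(W+\Sigma\eta y)\}-(1-\alpha)\big]\phi(y-\tau)\,dy
$$
has expectation zero for every such mean. By completeness it vanishes almost everywhere.

So for each $\tau$ and almost every $W$, the conditional probability under $\mu$ that $\tau\in C$, given $W$ and selection, is at least $\beta_\alpha(\tau;\theta)$ computed for the region $S(W)$. Integrate over $W$ and over $\tau\in J$, exchange the integrals, and apply (5) to each $S(W)$. ∎

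**Proof of Proposition 1.** Put $b=e-e^{-1}$. For large $M$, define $\gamma\in(0,1)$ by $e^M(e^\gamma-1)=b/\alpha$, and let
$$
S=[-1,1]\cup\{M<|y|<M+\gamma\}\cup\{|y|>M^2\}.
$$
The density of $P_\tau$ on $S$ is proportional to $e^{\min(y,\,2\tau-y)}$. As $M\to\infty$, uniformly for $|y|\le1$ and $M+1\le\tau\le M^2/3$,
$$
F(y;\tau)\to\frac{e^y-e^{-1}}{b+b/\alpha}.
$$
At $y=1$ the limit is $\alpha/(1+\alpha)$, which lies strictly between $\alpha/2$ and $1/2$. Hence $C_E(y)\supset[M+1,M^2/3]$ for all $y$ in a fixed left neighbourhood of $1$. It follows that $R(0;C_E)$ is at least a constant multiple of $M^2$.

Define $C$ to contain $[-M-1,M+1]$ always. For $M+1<\tau\le2M^2$, include $\tau$ when $y>M$. For $\tau>2M^2$, include $\tau$ when $y>\tau/2$. Treat negative $\tau$ symmetrically.

The non-coverage probabilities in the last two ranges are at most $(b+e^{-M})/(b+b/\alpha)$ and $e^{-\tau/2}$. Both are below $\alpha$ for large $M$, so $C$ is valid. Since $P_0(y>v)\le e^{-v}$ for $v>0$,
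$$
R(0;C)\le2\big(M+1+2M^2e^{-M}+2e^{-M^2}\big)=O(M).
$$
The ratio $R(0;C_E)/R(0;C)$ therefore diverges with $M$. ∎
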